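\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sys}{\mathrm{Sys}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dlia}{\textsc{DLIA}$^2$}

\title{Learning LIA Loop Invariants from\\ Logarithmically Many Tagged Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guess-and-check tools infer loop invariants from sampled states and solver counterexamples. For single loops over linear integer arithmetic (LIA) with a finite state space $\D$, Kumar, Zhang, Tizpaz-Niari and Tan bound the number of iterations by $O(\log|\D|)$. Their bound takes $\Omega(|\D|)$ datapoints in the worst case and comes with a vanishingly small guarantee of success.

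We give a guess-and-check algorithm for the same systems that always finds an invariant of the prescribed shape if one exists. It tags each counterexample with the convex piece of the program that contains it, and it replaces simulated annealing by exact sampling. Fix the number of variables, the shape of the invariant, and the coefficient bounds of the program and the invariant. For a program with $N$ pieces, $O(N\log(|\D|/\delta))$ counterexamples then suffice with probability $1-\delta$, and the expected running time is polynomial in $N$ and $\log|\D|$. With $s$ counterexamples per iteration, where $s/N$ exceeds a constant, the number of iterations is $O(\lceil\log|\D|/\log(s/N)\rceil)$ for fixed $\delta$. Both counts are optimal for learners that see only data, provided $N$ is at most the square root of the largest machine integer. Without tags, $\Omega(|\D|)$ datapoints can be necessary.
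\end{abstract}

\section{Introduction.}

A Hoare-style proof of a loop needs an inductive invariant, and finding one is usually the hardest part of the proof to automate. Data-driven methods split the task in two. A learner proposes a candidate from a dataset, and an SMT solver either accepts it or returns a counterexample. The basic theoretical question is how much data and how many iterations this takes.

Kumar et al.~\cite{kumar} study the question for piecewise linear loops on a state space $\D$ of $n$ machine integers. Their tool \dlia{} samples $\epsilon$-nets of the precondition, the guard and the bad states. It halves $\epsilon$ periodically and fits candidates by simulated annealing. Their main theorem assumes that an invariant of a prescribed shape exists. It bounds the number of iterations by $\tau=O(\log\Lambda)$, where $\Lambda\le|\D|$ is the number of states in the largest of the three regions, and it bounds the success probability below by $\delta_0^3p_0^{\tau}$. Here $\delta_0$ is the confidence of one net and $p_0$ that of one annealing run.

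This guarantee has two costs. First, the proof continues until $\epsilon<1/\Lambda$, by which time more than $\Lambda$ samples have been drawn. Second, as its authors point out, the probability bound is infinitesimal. Halving the bound on $1-p_0$ means multiplying the annealing budget by a factor doubly exponential in the range of a variable.

We remove both costs under the same hypotheses on the program. The main change is the distribution from which data are drawn. Instead of sampling states uniformly, we sample \emph{candidates} uniformly and collect their counterexamples. We record which convex piece of the program each counterexample lies in, and we take a polyhedral hull within each piece. A batch whose size does not depend on $|\D|$ then removes half of the remaining candidates in expectation, and these gains multiply over the iterations. Our contributions are as follows.

\begin{itemize}
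\item We give an algorithm that always finds an invariant of the prescribed shape when one exists. Fix $n$, the shape and the coefficient bounds. For $N$ pieces it uses $O(N\log(|\D|/\delta))$ datapoints with probability $1-\delta$, and expected time polynomial in $N$ and $\log|\D|$. With larger batches and fixed $\delta$, it takes $O(\log|\D|/\log\log|\D|)$ iterations and $O(N\log^2|\D|)$ datapoints (Theorem~\ref{thm:main}).
\item We give a deterministic variant whose number of counterexamples depends only on the program, and not on the state space or the class of candidates (Theorem~\ref{thm:det}). When the learner knows the program up to its constants, both algorithms extend to several loops and to real variables, as bounds on verifier calls (Corollary~\ref{cor:general}).
\item We prove matching lower bounds on data and iterations for learners that see only data, when the same parameters are fixed and $N$ is not too large. We also show that tags cannot be dropped, and that a polynomial dependence on the size of unknown program coefficients is unavoidable for learners that see only counterexamples (Theorem~\ref{thm:lower}).
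\end{itemize}

\section{Related Work.}

\noindent\textbf{Static Techniques.}
These methods read the program. Our hulls are template polyhedra in the sense of Sankaranarayanan et al.~\cite{ssm}, applied to the clauses instead of the invariant. Zuo, Yao and Ren~\cite{zuo} compute best conjunctive template invariants for bit-vector programs with a number of solver calls linear in the bit width. Each call is an $\exists\forall$ query about the program itself. Our sampling routine combines the proximity theorem of Cook et al.~\cite{cgst} with Barvinok's counting algorithm~\cite{barvinok}. The use of proximity to remove integer quantifiers follows Haase et al.~\cite{haase}.

\medskip
\noindent\textbf{Dynamic Techniques.}
Garg et al.~\cite{ice,icedt} introduced learning from positive, negative and implication examples. Their convergence argument raises a bound on the constants step by step, so it depends on the magnitude of the constants and not on their length. Feldman et al.~\cite{feldman} prove exponential lower bounds for black-box inference of propositional invariants. Xu, He and Wang~\cite{xu} enlarge counterexamples to intervals with the solver's help. The closest work is~\cite{kumar}. We know of no published bound on the total number of datapoints that is logarithmic in $|\D|$ for disjunctive invariants of piecewise linear loops.

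\medskip
\noindent\textbf{Learning Techniques.}
The symmetry argument in Lemma~\ref{lem:contract} is the sampling lemma behind Clarkson's algorithm~\cite{clarkson,gw}. It also underlies the inference dimension of Kane et al.~\cite{klmz}. Black et al.~\cite{black} use per-label bounding boxes of random batches to learn axis-aligned partitions in few rounds, and Bshouty et al.~\cite{bshouty} sample consistent hypotheses for exact learning. What we add is to apply the symmetry argument to the counterexamples of random candidate invariants. Our deterministic variant reduces invariant inference to a form of learning a box with equivalence queries, which Chen and Maass~\cite{cm} solved with $O(\mu^2\log K)$ queries on $\{1,\dots,K\}^\mu$. We give a short weighted version of such a bound that also covers unbounded ranges.

\section{Preliminaries.}

All logarithms are to base $2$. Vectors are compared, and their maxima are taken, coordinate by coordinate.

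\subsection{CHC Clause System.}
The state space is $\D=\{-M-1,\dots,M\}^n$ with $M\ge1$. A loop has a precondition $P$, a guard $B$, a transition relation $T$ and a postcondition $Q$. An \emph{invariant} is a solution $I$ of the constrained Horn clauses (CHCs)
\[
P(x)\to I(x),\qquad I(x)\land B(x)\land T(x,x')\to I(x'),\qquad I(x)\to Q(x),
\]
where $x$ and $x'$ range over $\D$. These are the fact, inductive and query clauses.

\subsection{Lattice Points in Polytopes.}\label{sec:tools}
We use three published results.
\begin{description}
\item[Vertices \cite{andrews}.] There is a constant $C_n\ge1$ such that every full-dimensional polytope $K\subseteq\mathbb{R}^n$ with integer vertices has at most $C_n\,\mathrm{vol}(K)^{(n-1)/(n+1)}$ vertices.
\item[Proximity \cite{cgst}.] Let $A$ be an integer matrix with $\nu$ columns whose subdeterminants are at most $\Theta$ in absolute value. If $\{z:Az\le h\}$ contains an integer point, then each of its points is within $\ell_\infty$-distance $\nu\Theta$ of one of its integer points.
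\item[Counting \cite{barvinok}.] In fixed dimension, the integer points of a rational polytope can be counted in polynomial time.
\end{description}

\section{Problem Statement: Single Loop CHC Systems with Tags.}

We consider the \emph{standard LIA single loop CHC systems} of~\cite{kumar}. In these, $P$, $B$ and $Q$ are disjunctions of \emph{cubes}, that is, conjunctions of integer linear inequalities. The guard is partitioned into LIA-definable blocks, and on each block $T$ offers finitely many integer affine updates. The candidates are the formulas
\[
\bigvee_{i=1}^{d}\bigwedge_{j=1}^{c} w_{ij}\cdot x\le b_{ij},
\qquad w_{ij}\in\Z^n,\quad 0<\|w_{ij}\|_\infty\le k,\quad b_{ij}\in\Z,\quad |b_{ij}|\le kn(M+1).
\]
We write $\X(k)$ for this class, counted by parameter tuples. Thus
\begin{equation}\label{eq:H}
\log|\X(k)|\le H:=cd\,\bigl(n\log(2k+1)+\log(2kn(M+1)+1)\bigr).
\end{equation}

\begin{definition}
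Write $P$, $\neg Q$ and the blocks of $B$ as disjunctions of cubes. A \emph{fact piece} is the set of states in a cube of $P$. A \emph{query piece} is the set of states in a cube of $\neg Q$. A \emph{transition piece} is the set of pairs $(x,x')\in\D^2$ in which $x$ lies in a given cube of a block and $x'$ is its image under a given update of that block. Number the pieces $K_1,\dots,K_N$.

A \emph{tagged datapoint} is a pair $(j,z)$ with $z\in K_j$. It is a \emph{counterexample} to $I$ if $K_j$ is a fact piece and $z\notin I$, if $K_j$ is a query piece and $z\in I$, or if $z=(x,x')$ with $x\in I$ and $x'\notin I$.
\end{definition}

A candidate is an invariant exactly when it has no counterexample. Let $\Delta\ge1$ bound the absolute values of the coefficients of variables in the cubes and updates. Constant terms are unrestricted.

\medskip
\noindent\textit{Assumptions.}
The verifier accepts a candidate or returns one tagged counterexample of its choice. A tag is computed by evaluating the cubes and updates on the counterexample, so tags place no restriction on the program. The learner is told $n,c,d,k,M,\Delta,N$ and the kind of each piece. Everything else it learns from the verifier.

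For the randomized algorithm, an answer may depend on the candidate, on earlier iterations and on independent random bits. It may not depend on the other candidates in the current batch or on their order. Running a fresh solver instance for each candidate ensures this. The deterministic algorithm needs no such condition.

\section{Methodology.}

Section~\ref{sec:toy} shows the idea on an example. Sections~\ref{sec:hull} and~\ref{sec:sample} describe the outer loop and its search routine, and Section~\ref{sec:together} states the main theorem. Section~\ref{sec:det} gives the deterministic variant. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Overview on a Toy Example.}\label{sec:toy}
Let $0\le a<M$ and consider
\begin{center}
\texttt{x = 0; while (x != a) x = x + 1;}
\end{center}
with the requirement that $x<M$ throughout. Among the candidates $x\le b$ with $0\le b<M$, only $b=a$ is an invariant. Every other $b$ has the single counterexample $(b,b+1)$. A learner that merely fits its datapoints therefore discards one candidate per counterexample.

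The guard consists of two cubes, $x\le a-1$ and $x\ge a+1$. Suppose the counterexamples at $b_1<b_2$ carry the same tag. By convexity, every step between them is a step of the loop, so all candidates in $[b_1,b_2]$ can be discarded.

Now draw $s+1$ of the remaining candidates at random. If the first $s$ are wrong, the last one survives their counterexamples only if it is correct, or if it is the smallest or the largest with its tag. By symmetry this has probability at most $4/(s+1)$, whatever the value of $M$.

\subsection{Counterexample Hull Loop.}\label{sec:hull}
Give each piece $K_j$ a nonempty list $F_j$ of linear forms that includes the left-hand sides of its defining inequalities. An update counts as $2n$ inequalities. Let $\mu=\sum_j|F_j|$.

By default, $F_j$ contains the forms $a\cdot x$ for all $a\in\{-\Delta,\dots,\Delta\}^n$. For a transition piece it also contains the forms $\pm(x'_l-a\cdot x)$ for all such $a$ and $1\le l\le n$. This choice needs no knowledge of the program and gives
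\begin{equation}\label{eq:mu}
\mu\le N(2n+1)(2\Delta+1)^n .
\end{equation}
If the learner is told the program's coefficient vectors, it can use only those. Then $\mu$ is at most the number of inequalities in the pieces, counting a trivial one for an unconstrained piece.

\begin{definition}
Let $q\in(\Z\cup\{\pm\infty\})^\mu$ be indexed by the pairs $(j,f)$ with $f\in F_j$. The system $\Sys(q)$ has the pieces
\[
K_j(q)=\{z : f(z)\le q_{j,f}\text{ for all }f\in F_j\},
\]
where $z$ ranges over $\D$ or $\D^2$ according to the kind of the piece. The \emph{profile} of a tagged datapoint $(j,z)$ is the vector with entry $f(z)$ at $(j,f)$ for each $f\in F_j$, and $-\infty$ elsewhere.
\end{definition}

The input system is $\Sys(\beta)$ for an unknown $\beta\in(\Z\cup\{\infty\})^\mu$, in which unused forms have the entry $\infty$. Both of our loops rest on the following facts.

\begin{lemma}\label{lem:profile}
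Let $v$ be the profile of a counterexample to $I$.
\begin{enumerate}
\item[(a)] If $q\le q'$, then every invariant of $\Sys(q')$ is an invariant of $\Sys(q)$.
\item[(b)] We have $v\le\beta$.
\item[(c)] If $v\le q$, then $I$ is not an invariant of $\Sys(q)$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:hull} stores the maximum $q$ of the profiles seen so far. It draws its candidates from a distribution $\pi$ with full support on a countable class $\X$, conditioned on being an invariant of $\Sys(q)$.

\begin{algorithm}[ht]
\caption{\texttt{COUNTEREXAMPLE\_HULL\_LOOP}}\label{alg:hull}
\begin{algorithmic}[1]
\State \textbf{Input:} class $\X$, distribution $\pi$, batch size $s$
\State $q\gets(-\infty,\dots,-\infty)$
\Loop
\State $V\gets\{I\in\X: I\text{ is an invariant of }\Sys(q)\}$
\If{$V=\varnothing$} \Return ``no invariant in $\X$''
\EndIf
\State draw $I_1,\dots,I_s$ independently from $\pi$ conditioned on $V$
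\State call the verifier separately on each $I_i$
\If{some $I_i$ is accepted} \Return $I_i$
\EndIf
\State $q\gets\max(q,v_1,\dots,v_s)$, where $v_i$ is the profile of the counterexample to $I_i$
\EndLoop
\end{algorithmic}
\end{algorithm}

Progress comes from the fact that few members of a batch determine its hull. Put
\begin{equation}\label{eq:m}
m:=\min\Bigl\{\mu,\ \bigl\lfloor C_nN|\D|^{\frac{n-1}{n+1}}\bigr\rfloor\Bigr\}.
\end{equation}
Call an entry of a finite list of tagged datapoints \emph{extreme} if its profile is not bounded above by the maximum of the profiles of the other entries.

\begin{lemma}\label{lem:extreme}
Every finite list of tagged datapoints has at most $m$ extreme entries.
\end{lemma}

\begin{lemma}\label{lem:contract}
Let $V_t$ be the set $V$ determined by $q$ after $t$ iterations. Let $Z_t=\pi(V_t)$, except that $Z_t=0$ if the algorithm has already returned. Then
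\[
\mathbb{E}[Z_t]\le\Bigl(\frac{m}{s+1}\Bigr)^t .
\]
Moreover, $V_t$ contains every invariant of the input system that lies in $\X$.
\end{lemma}

\subsection{Candidate Sampling.}\label{sec:sample}
The set $V$ can be a tiny fraction of $\X(k)$, so rejection sampling is too slow. We count its members exactly instead.

\begin{lemma}\label{lem:sample}
Fix $n,c,d,k,\Delta$, and let the finite entries of $q$ have $O(\log|\D|)$ bits. The invariants of $\Sys(q)$ in $\X(k)$ can be counted in time polynomial in $N$ and $\log|\D|$. If there are any, a uniformly random one can be drawn in expected time polynomial in the same quantities.
\end{lemma}

\subsection{Putting it all together.}\label{sec:together}

\begin{theorem}[Main theorem]\label{thm:main}
Consider a standard LIA single loop CHC system with $N$ pieces and coefficients bounded by $\Delta$. Let $H$ and $m$ be given by \eqref{eq:H} and \eqref{eq:m}, so that $m\le N(2n+1)(2\Delta+1)^n$. Run Algorithm~\ref{alg:hull} with the uniform distribution on $\X(k)$ and batch size $s\ge2m$.
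\begin{enumerate}
\item[(a)] The algorithm always halts. It returns an invariant if $\X(k)$ contains one, and otherwise reports that it does not.
\item[(b)] For every $\delta\in(0,1)$, with probability at least $1-\delta$ it makes verifier calls in at most
\[
\tau=\left\lceil\frac{H+\log(1/\delta)}{\log(s/m)}\right\rceil
\]
iterations, and so uses at most $s\tau$ datapoints.
\item[(c)] For fixed $n,c,d,k,\Delta$, each iteration takes expected time polynomial in $N$, $s$ and $\log|\D|$, including verification.
\end{enumerate}
\end{theorem}

Taking $s=2m$ gives at most $2m\lceil H+\log(1/\delta)\rceil$ datapoints with probability $1-\delta$. This is linear in the number of pieces and in the bit length $H$ of a candidate. If the program's coefficient vectors are known, it is at most a constant times the number of inequalities in the pieces times $H+\log(1/\delta)$, with no parameter held fixed. The second term in \eqref{eq:m} shows that, for fixed $n,c,d,k,\delta$, the count is $O(N|\D|^{(n-1)/(n+1)}\log|\D|)$ however large $\Delta$ is.

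\subsection{A Deterministic Variant.}\label{sec:det}
The second algorithm guesses the program's constants optimistically. It doubles the step for a constant that a counterexample shows to be too small. It halves all steps when the guessed system has no invariant.

\begin{definition}
A \emph{scale} is an ordered set $\mathcal{V}$ of possible constants with a strictly increasing map $\varphi:\mathcal{V}\to(0,1]$ such that:
\begin{itemize}
\item for every $y>0$ there is a least $u\in\mathcal{V}$ with $\varphi(u)\ge\min(y,1)$, denoted $\val(y)$;
\item for every $u\in\mathcal{V}$, the gap $\gamma(u)=\varphi(u)-\sup_{u'<u}\varphi(u')$ is positive, where $\sup\varnothing=0$.
\end{itemize}
The \emph{length} of $\beta\in\mathcal{V}^\mu$ is $L=\sum_{i=1}^{\mu}\log(1/\gamma(\beta_i))$.
\end{definition}

\begin{algorithm}[ht]
\caption{\texttt{DOUBLING\_LOOP}}\label{alg:det}
\begin{algorithmic}[1]
\State \textbf{Input:} class $\X$, scale $(\mathcal{V},\varphi)$
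\State $\lambda\gets1$; $y_i\gets0$ and $r_i\gets1$ for $i=1,\dots,\mu$
\Loop
\State $q_i\gets\val(y_i+\lambda r_i)$ for all $i$
\If{$\Sys(q)$ has no invariant in $\X$} $\lambda\gets\lambda/2$
\Else
\State call the verifier on any invariant $I\in\X$ of $\Sys(q)$
\If{$I$ is accepted} \Return $I$
\EndIf
\State let $v$ be the profile of the counterexample, and choose $i$ with $v_i>q_i$
\State $y_i\gets y_i+\lambda r_i$; $r_i\gets2r_i$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
Suppose that $\beta\in\mathcal{V}^\mu$ and that $\X$ contains an invariant of $\Sys(\beta)$. For every verifier, Algorithm~\ref{alg:det} returns an invariant after at most $2\mu L+1$ verifier calls and at most $2L+1$ halvings of $\lambda$. For $\mu\ge2$ there is a scale on $\Z\cup\{\infty\}$ with
\[
L\le 2+\sum_{i:\ \beta_i\ne\infty}\log\bigl(2\mu(|\beta_i|+2)^2\bigr).
\]
\end{theorem}

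This bound does not involve $c$, $d$, $k$ or $|\D|$. Neither loop uses much about the shape of the clauses, which gives the following extension. It covers several loops and real variables, and it avoids the conversion to disjunctive normal form.

\begin{corollary}\label{cor:general}
Consider a finite CHC system with any number of predicates, over integer or real variables, bounded or not. Let each clause constraint be built by $\land$ and $\lor$ from strict or non-strict linear inequalities, $\mu$ in total. Suppose the learner knows the system except for the $\mu$ constant terms. Suppose also that each counterexample names its clause and the inequalities of that clause that it satisfies. Let a class $\X$ contain a solution $I^*$.
\begin{enumerate}
\item[(a)] If $\X$ has a prefix-free encoding in which $I^*$ has $|I^*|$ bits, then Algorithm~\ref{alg:hull} with $s=2\mu$ and $\pi(I)\propto2^{-|I|}$ finds a solution within $2\mu\lceil|I^*|+\log(1/\delta)\rceil$ verifier calls, with probability at least $1-\delta$.
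\item[(b)] If the constants lie in a known set of size $K$, then Algorithm~\ref{alg:det} finds a solution within $2\mu^2\log(2K)+1$ verifier calls.
\end{enumerate}
These bounds count verifier calls only, and not the cost of searching $\X$.
\end{corollary}

\section{Comparative Analysis.}

\subsection{Comparison with \dlia.}
Table~\ref{tab:compare} lists the worst-case guarantees. The second row keeps the iteration bound of~\cite{kumar} with exponentially less data. The third row improves iterations, data and success probability together.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Iterations & Datapoints & Success\\
\midrule
\dlia{} \cite{kumar} & $O(\log|\D|)$ & $\Omega(|\D|)$ & $\delta_0^3p_0^\tau$\\
Algorithm~\ref{alg:hull}, $s=2m$ & $O(\log|\D|)$ & $O(N\log|\D|)$ & $1-\delta$\\
Algorithm~\ref{alg:hull}, $s=m\lceil\log|\D|\rceil$ & $O(\log|\D|/\log\log|\D|)$ & $O(N\log^2|\D|)$ & $1-\delta$\\
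Algorithm~\ref{alg:hull}, $s=m\lceil|\D|^\epsilon\rceil$ & $O(1)$ & $O(N|\D|^\epsilon)$ & $1-\delta$\\
Algorithm~\ref{alg:det} & $O(N^2\log(N\hat\beta))$ & $O(N^2\log(N\hat\beta))$ & $1$\\
\bottomrule
\end{tabular}
\caption{Guarantees for fixed $n,c,d,k,\Delta,\delta,\epsilon$ when $\X(k)$ contains an invariant. The last column bounds the probability of finding one within the stated budget. The number $\hat\beta\ge2$ bounds the absolute values of the program's constants.}
\label{tab:compare}
\end{table}

\subsection{Comparison with All Data-Driven Learners.}
A \emph{data-driven learner} may be randomized and computationally unbounded, and it may propose any set of states. It accesses the system through three operations:
\begin{itemize}
\item verifying a candidate;
\item drawing a uniform sample from $P$, from $\neg Q$, or from the set of all transitions;
\item executing the loop body once on a chosen state.
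\end{itemize}
The operations of an iteration are chosen before any of their answers is seen. The learner succeeds when it submits an invariant to the verifier.

\begin{theorem}\label{thm:lower}
Consider a data-driven learner that uses at most $S$ operations, in at most $\tau$ iterations of at most $s$ operations each. In each case below there are a system with an invariant in $\X(k)$ and a deterministic, memoryless verifier for which the stated bound holds.
\begin{enumerate}
\item[(a)] \emph{With tags.} Let $n\ge1$, $c=d=k=\Delta=1$, $N\ge4$, $G=N-3$ and $R=\lfloor M/G\rfloor\ge2$. The success probability is at most
\[
\frac1{\sqrt R}+\frac{2}{\log R}\,\min\Bigl\{\frac{2S}{G},\ \tau\log\Bigl(1+\frac{2s}{G}\Bigr)\Bigr\}.
\]
\item[(b)] \emph{Without tags.} Let $c=d=n$ and $k=\Delta=1$. The system has at most $2n^2+2$ pieces, and the success probability is at most $S/(|\D|-1)$.
\item[(c)] \emph{With tags and large coefficients.} Let $n\ge4$, $\Delta\ge2$, $\ell=n-3$, $k=\lfloor\Delta/2\rfloor$, $c=2\ell+5$, $d=2\ell+1$, $N=3\ell+2$ and $M\ge\ell k^2+\ell+1$. If the learner only verifies candidates, the success probability is at most $S/((k+1)^{\ell}-1)$.
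\end{enumerate}
\end{theorem}

Fix $n,c,d,k,\Delta$, and let $4\le N\le\sqrt M$ with $M$ large. Then $R\ge\sqrt M$. By part (a), success with probability $1/2$ requires
\[
S=\Omega(N\log|\D|)
\qquad\text{and}\qquad
\tau=\Omega\Bigl(\frac{\log|\D|}{\log(2+s/N)}\Bigr).
\]
Theorem~\ref{thm:main} attains the first bound at $s=2m$. It attains the second, up to rounding, whenever $s/N$ exceeds a constant. So in this range the data complexity is $\Theta(N\log|\D|)$ and the iteration complexity is $\Theta(\lceil\log|\D|/\log(s/N)\rceil)$.

Part (b) is a numerical analogue of the lower bounds in~\cite{feldman}. It shows that, in the worst case, no data-driven learner can avoid the $\Omega(|\D|)$ datapoints of~\cite{kumar} while working from untagged data. Part (c) shows that, for fixed $n$, the factor $\Delta^n$ in \eqref{eq:mu} cannot be lowered to $\Delta^{n-3-\epsilon}$ in the bound on counterexamples.

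\subsection{Limitations and Discussions.}
Our theorems concern new algorithms and give no better bound for simulated annealing itself. The running time is polynomial only for fixed $n,c,d,k,\Delta$. Its constants are large, and we report no experiments.

The search routine solves systems of the same kind as the input. A tool that reads the whole program could apply Lemma~\ref{lem:sample} directly to $q=\beta$, just as \dlia{} could sample every state in its first iteration. The iteration and data bounds are statements about a search phase that sees only data, which is the setting of~\cite{ice,icedt,kumar}.

\section{Conclusion and Future Works.}
For standard LIA single loop systems with fixed dimension, invariant shape and coefficient bounds, tags reduce the data needed from linear in $|\D|$ to $O(N\log|\D|)$. The resulting algorithm never misses an invariant in its search space, and its trade-off between batch size and iterations is optimal for $4\le N\le\sqrt M$. Three questions remain. The first is the exact exponent of $\Delta$, which lies between $n-3$ and $n$. The second is whether a deterministic learner can also be linear in $N$. The third is whether a practical local search can sample from $V$ well enough to retain the contraction of Lemma~\ref{lem:contract}.

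\appendix
\section{Proofs for Lemmas and Theorems.}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
If $q\le q'$, then $K_j(q)\subseteq K_j(q')$ for every $j$, which gives (a). A datapoint $(j,z)$ with profile $v$ satisfies $z\in K_j(q)$ exactly when $v\le q$. Taking $q=\beta$ gives (b). For (c), the same datapoint is a counterexample to $I$ in $\Sys(q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extreme}]
An extreme entry is the unique maximizer in the list of some profile coordinate. Hence there are at most $\mu$ extreme entries.

For the second bound, fix a tag $j$. Call $x$ the \emph{head} of a datapoint $x$ or $(x,x')$. On $K_j$ the datapoint is an affine function of its head, so every form in $F_j$ is one too. The head of an extreme entry with tag $j$ therefore uniquely maximizes an affine function among the heads with that tag. So distinct extreme entries with tag $j$ give distinct vertices of the convex hull of these heads.

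If this hull is not full-dimensional, repeatedly adjoin a point of $\D$ outside its affine span. Each such step keeps all the vertices. The resulting polytope has volume at most $|\D|$, so it has at most $C_n|\D|^{(n-1)/(n+1)}$ vertices by Section~\ref{sec:tools}. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
By Lemma~\ref{lem:profile}(b), we always have $q\le\beta$. By part (a), $V_t$ contains every invariant of the input system in $\X$. Since $q$ only increases, we also have $V_t\subseteq V_{t-1}$.

Condition on the first $t-1$ iterations. If $Z_{t-1}=0$, then $Z_t=0$, so assume $Z_{t-1}>0$. For the analysis, draw one more candidate $I_{s+1}$ from $\pi$ conditioned on $V_{t-1}$, together with the answer that the verifier would give. By the assumption on the verifier, the $s+1$ pairs of candidate and answer are independent and identically distributed.

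Call an index $i\in\{1,\dots,s+1\}$ \emph{special} if both of the following hold:
\begin{itemize}
\item none of the other $s$ candidates is accepted;
\item either $I_i$ is accepted, or its counterexample is extreme in the list of all $s+1$ counterexamples.
\end{itemize}
If some candidate is accepted, at most one index is special. If none is, at most $m$ indices are special by Lemma~\ref{lem:extreme}. Since $m\ge1$, symmetry gives
\[
\Pr[s+1\text{ is special}]\le\frac{m}{s+1}.
\]

Suppose that $I_1,\dots,I_s$ are rejected and that $s+1$ is not special. Then $I_{s+1}$ has a counterexample whose profile is at most $\max(v_1,\dots,v_s)$, and hence at most the updated $q$. By Lemma~\ref{lem:profile}(c), $I_{s+1}\notin V_t$. As $I_{s+1}$ is independent of the real batch and $V_t\subseteq V_{t-1}$, we obtain
\[
\frac{\mathbb{E}[Z_t]}{Z_{t-1}}
=\Pr[I_1,\dots,I_s\text{ are rejected and }I_{s+1}\in V_t]
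\le\frac{m}{s+1}.
\]
The claim follows by induction from $Z_0\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
In this proof, ``bounded'' means bounded in terms of $n,c,d,k,\Delta$. There are boundedly many choices of the coefficient vectors $W=(w_{ij})$. Fix one, and let $b\in\Z^p$, with $p=cd$, be the vector of constants. Discard every piece for which $q$ has an entry $-\infty$, since it is empty.

\emph{Test points.} Consider a piece $K_j(q)\subseteq\Z^\nu$, where $\nu\in\{n,2n\}$. List its defining inequalities with finite right-hand side, including those of the state space. Add the predicates $w\cdot x\le b'$ of the candidate and their negations $-w\cdot x\le-b'-1$. For a transition piece, add these for $x'$ as well. Write the list as $Az\le h(b)$.

The matrix $A$ has bounded size and bounded entries, and $h$ is an affine function of $b$ with integer coefficients. Let $\Theta$ be a bounded integer that dominates the absolute values of all subdeterminants, for all $W$ and $j$.

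The counterexamples in $K_j(q)$ are the integer points of a union of polytopes, each defined by a sublist. Suppose one of these polytopes has an integer point. It has a vertex $A_\sigma^{-1}h_\sigma(b)$, where $\sigma$ is a set of $\nu$ linearly independent rows. By proximity, it has an integer point within distance $\nu\Theta$ of that vertex. Hence $K_j(q)$ contains a counterexample if and only if one of the boundedly many points
\begin{equation}\label{eq:test}
\lfloor A_\sigma^{-1}h_\sigma(b)\rfloor+e,\qquad e\in\Z^\nu,\quad\|e\|_\infty\le\nu\Theta+1,
\end{equation}
lies in $K_j(q)$ and is a counterexample.

\emph{Cells.} Write $b=b_0+\Theta!\,u$ with $b_0\in\{0,\dots,\Theta!-1\}^p$ and $u\in\Z^p$, and fix one of the boundedly many values of $b_0$. The matrix $\Theta!\,A_\sigma^{-1}$ is integral, so each point in \eqref{eq:test} is an affine function of $u$ with integer coefficients. Whether $(W,b)$ lies in $\X(k)$ and is an invariant of $\Sys(q)$ is therefore an explicit Boolean function of $O(N)$ integer inequalities $g\cdot u\le g_0$. These include the range constraints on $b$.

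Writing the negation of such an inequality as $g\cdot u\ge g_0+1$, each assignment of truth values defines a polyhedron. The nonempty ones lie in distinct cells of the arrangement of hyperplanes $g\cdot u=g_0+\frac12$, so there are $O(N^p)$ of them. We list them by inserting one inequality at a time and discarding empty polyhedra by linear programming. Those on which the Boolean function is true are polytopes, and their integer points partition the invariants with the given $W$ and $b_0$.

\emph{Counting and sampling.} Count the integer points of each such polytope with Barvinok's algorithm, and add up the counts. To sample, choose $W$, $b_0$ and a polytope with probability proportional to its count. Then repeatedly bisect the range of a coordinate of $u$, choosing a half with probability proportional to its count. After $O(\log|\D|)$ bisections one point remains, and it is uniform. Each choice has rational probabilities of polynomial length, so it takes expected polynomial time with fair bits.
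\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:profile}(c), every rejected candidate leaves $V$. As $\X(k)$ is finite, the algorithm halts. It returns a candidate only if the verifier accepts it. By Lemma~\ref{lem:contract}, $V$ becomes empty only if $\X(k)$ contains no invariant.

(b) If the algorithm calls the verifier in iteration $\tau+1$, then $Z_\tau\ge1/|\X(k)|\ge2^{-H}$. By Markov's inequality and Lemma~\ref{lem:contract}, this has probability at most $2^H(m/s)^\tau\le\delta$.

(c) The finite entries of $q$ are values of forms on $\D$ or $\D^2$, so they have $O(\log|\D|)$ bits, and Lemma~\ref{lem:sample} applies. For verification, first clip the program's constants to one beyond the range of their forms, which leaves the pieces unchanged. Checking the points \eqref{eq:test} for $q=\beta$ then either yields a tagged counterexample or shows that there is none.
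\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $g_i=\varphi(\beta_i)-y_i$ and $\rho=\min_i g_i/r_i$. We show that the following hold at the start of every pass through the loop:
\[
\text{(i) }\ \gamma(\beta_i)\le g_i\le1\text{ for all }i,\qquad
\text{(ii) }\ \lambda\ge\rho/2,\qquad
\text{(iii) }\ \rho\ge\prod_i g_i^2 .
\]
They hold initially, since then $g_i=\varphi(\beta_i)$ and $r_i=\lambda=1$.

Suppose that $\Sys(q)$ has no invariant in $\X$. By Lemma~\ref{lem:profile}(a), some $i$ has $q_i>\beta_i$. By the definition of $\val$, this gives $\varphi(\beta_i)<y_i+\lambda r_i$. Hence $\lambda>g_i/r_i\ge\rho$, and (ii) still holds after $\lambda$ is halved. Nothing else changes.

Suppose instead that the verifier returns a counterexample. By Lemma~\ref{lem:profile}(c) there is an index $i$ with $v_i>q_i$, and by part (b) every such index has $q_i<\beta_i$. In particular $\varphi(q_i)<1$, so
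\[
y_i+\lambda r_i\le\varphi(q_i)\le\varphi(\beta_i)-\gamma(\beta_i).
\]
Thus the update preserves (i). It multiplies $g_i$ by $\theta=1-\lambda r_i/g_i\in(0,1)$. The new value of $g_i/r_i$ is
\[
\frac{\theta}{2}\cdot\frac{g_i}{r_i}
=\frac{\theta\lambda}{2(1-\theta)}
\ge\frac{\theta\rho}{4(1-\theta)}
\ge\theta^2\rho,
\]
using (ii) and $4\theta(1-\theta)\le1$. So the new $\rho$ lies between $\theta^2\rho$ and $\rho$. This preserves (ii) and (iii).

By (i) and (iii), we always have $\rho\ge2^{-2L}$. Hence $r_i\le g_i/\rho\le2^{2L}$, so each index is chosen at most $2L$ times. There are therefore at most $2\mu L$ counterexamples. By (ii), $\lambda\ge2^{-2L-1}$, so there are at most $2L+1$ halvings.

For the scale on $\Z\cup\{\infty\}$, take
\[
\varphi(u)=\frac1{2\mu}\Bigl(1+\frac{u}{|u|+1}\Bigr)\quad(u\in\Z),\qquad\varphi(\infty)=1 .
\]
On $\Z$ this increases strictly, with limits $0$ and $1/\mu$, so $\val$ is well defined. The gap is $1/(2\mu u(u+1))$ for $u\ge1$ and $1/(2\mu(|u|+1)(|u|+2))$ for $u\le0$. Both are at least $1/(2\mu(|u|+2)^2)$. Finally, $\gamma(\infty)=1-1/\mu$ and $(1-1/\mu)^\mu\ge1/4$, so the infinite entries contribute at most $2$ to $L$.
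\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Read a strict inequality $f<u$ as $f\le u^-$, where $u^-$ is a formal value below $u$ and above all smaller numbers. Let $\Sys(q)$ be the system with right-hand sides $q$. The profile of a counterexample $z$ has entry $f_i(z)$ for each inequality $i$ of its clause that $z$ satisfies, and $-\infty$ elsewhere.

The constraints occur in clause bodies and are monotone in their inequalities. This gives Lemma~\ref{lem:profile}(a), and part (b) is immediate. If $v\le q$, then every inequality of the clause that was true at $z$ remains true in $\Sys(q)$. So the constraint remains true, which gives part (c). Apart from these facts, Lemma~\ref{lem:contract} and Theorem~\ref{thm:det} use only the bound on extreme entries, and that holds with $m=\mu$.

For (a), Kraft's inequality gives $\pi(I^*)\ge2^{-|I^*|}$. Until a solution is found we have $Z_t\ge\pi(I^*)$. So the probability of no success in $t$ iterations is at most $2^{|I^*|-t}$. For (b), let $\mathcal{V}$ consist of the $2K$ values $u$ and $u^-$, with $\varphi$ equally spaced. Then $L=\mu\log(2K)$.
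\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we draw the system from a finite family and bound the average success probability. Some member of the family then satisfies the bound.

Each family has a fixed sequence of states that starts in $P$ and ends in $\neg Q$. Every system in the family contains all steps of this sequence except one, its \emph{hole}. Given a candidate $I$, the verifier returns the first state of the sequence if it is outside $I$. Otherwise it returns the last state if it is inside $I$. Otherwise it considers the first step that leaves $I$, and we say that the learner \emph{probes} this step. The verifier returns the step unless it is the hole. In that case it returns the least counterexample in a fixed order, if there is one.

Thus the learner cannot succeed without probing the hole. We generously count every probe of the hole as a success. Samples from $P$ and $\neg Q$ will not depend on the member of the family.

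\medskip
\noindent\emph{(a)} Split $\{0,\dots,GR-1\}$ into $G$ consecutive blocks of length $R$. Choose $a_i$ uniformly in block $i$, and $i^*$ uniformly in $\{1,\dots,G\}$, all independently. Put $a_0=0$ and $a_{G+1}=GR$. Let $P$ be $x_1=0$ and let $\neg Q$ be $x_1\ge GR$. The update increments $x_1$ and keeps the other variables. For $i=0,\dots,G$, transition piece $i$ has the guard
\[
a_i+[i=i^*]\le x_1\le a_{i+1}-1,
\]
where the bracket is $1$ if the condition holds and $0$ otherwise. There are $G+3=N$ pieces, and $x_1\le a_{i^*}$ is an invariant. The sequence is $(u,0,\dots,0)$ for $0\le u\le GR$, and the hole is the step from $u=a_{i^*}$.

An execution either has a known answer or amounts to a probe at the first coordinate of its state. A uniform transition is simulated by drawing a uniform state with $0\le x_1<GR$ and probing there. Conditioned on missing the hole, this has the correct distribution.

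Consider the ideal process in which there is no hole, and a probe at $u$ in block $i$ receives the tag $i-1$ if $u<a_i$ and the tag $i$ otherwise. Stop it if it would exceed the learner's budget. It does not depend on $i^*$, and it agrees with the real process until $a_{i^*}$ is probed. So the success probability is at most
\[
\frac1G\sum_{i=1}^G\Pr[\text{the ideal process probes }a_i].
\]

Let $s_{i,t}$ be the number of probes in block $i$ during iteration $t$, and put $\Phi_i=\prod_t(2s_{i,t}+1)$. Fix all randomness except $a_i$. The process then defines a decision tree on the values of $a_i$. Iteration $t$ splits the remaining values into at most $2s_{i,t}+1$ classes, namely the probed values and the intervals between and around them. By Kraft's inequality, the sum of $1/\Phi_i$ over the leaves is at most $1$. A value of $a_i$ that gets probed is alone in its leaf. So at most $\sqrt R$ values are probed with $\Phi_i\le\sqrt R$, and
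\[
\Pr[a_i\text{ is probed and }\Phi_i\le\sqrt R\,]\le1/\sqrt R .
\]
On the other hand, at most $2\sum_i\log\Phi_i/\log R$ indices have $\Phi_i>\sqrt R$. We have $\sum_i\log\Phi_i\le2S$, because $2j+1\le4^j$ for integers $j\ge0$. By concavity we also have $\sum_i\log\Phi_i\le\tau G\log(1+2s/G)$. Averaging over $i$ proves (a).

\medskip
\noindent\emph{(b)} The sequence lists all of $\D$ in lexicographic order. Let $P$ be its first state and $\neg Q$ its last. Choose $a$ uniformly among the states other than the last. The loop moves every state other than $a$ and the last state to its successor.

This is a standard system. There are $n$ affine updates, one for each position of the last coordinate below $M$. The condition $x\ne a$ is a disjoint union of $2n$ cubes, given by the position and sign of the first difference. So there are at most $2n^2$ transition pieces. The set $x\le_{\mathrm{lex}}a$ is an invariant, and it is given by
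\[
\bigvee_{l=1}^n\Bigl(x_l\le a_l-[l<n]\ \land\ \bigwedge_{i<l}x_i\le a_i\Bigr).
\]
After repeating predicates to pad the cubes, this lies in $\X(1)$.

Simulate executions and samples by probes as in (a). Without tags, the answer to a probe that misses the hole does not depend on $a$. So, for fixed randomness, the learner follows one fixed list of at most $S$ probes until it meets the hole. This happens for at most $S$ of the $|\D|-1$ values of $a$.

\medskip
\noindent\emph{(c)} Use variables $x=(x_1,\dots,x_\ell)$, $y$, $z$ and $p$. Let $E=\{0,\dots,k\}^\ell$, and choose $a$ uniformly in $E\setminus\{(k,\dots,k)\}$. Let $P$ be $x=0\land y=z=0\land p=1$, and let $\neg Q$ be $x=(k,\dots,k)$. For each $j\in\{1,\dots,\ell\}$ there are three transition pieces. Their guards all include $x\in E$, and variables that are not mentioned keep their values.
\begin{enumerate}
\item If $p=j$ and $z\le x_j-1$, then set $z'=z+1$ and $y'=y+x_j$.
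\item If $p=j$ and $z\ge x_j$, then set $z'=0$ and $p'=j+1$.
\item If $p=\ell+1$, $j$ is the last position with $x_j<k$, and $2a\cdot x-y\le\|a\|^2-1$, then replace $x$ by its lexicographic successor in $E$, and set $y'=z'=0$ and $p'=1$.
\end{enumerate}
Here $\|\cdot\|$ is the Euclidean norm. There are $3\ell+2$ pieces, the guards of the transition pieces are disjoint, and all coefficients are at most $2k\le\Delta$ in absolute value.

The sequence is the run from $P$ with the inequality involving $a$ ignored. It visits each $x\in E$ in order and computes $y=\|x\|^2$ before moving on. It stays in $\D$ and ends on reaching $x=(k,\dots,k)$. When $y=\|x\|^2$, the ignored inequality says that $\|x-a\|^2\ge1$. So the only hole is the step of type 3 from $x=a$.

Let $I$ be the disjunction of $x<_{\mathrm{lex}}a$, the $\ell$ cubes
\[
x=a\ \land\ p=j\ \land\ z\le a_j\ \land\ y=a_jz+\sum_{i<j}a_i^2\qquad(1\le j\le\ell),
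\]
and the cube $x=a\land p=\ell+1\land y=\|a\|^2$. Writing $x<_{\mathrm{lex}}a$ with $\ell$ cubes as in (b), we get $2\ell+1$ cubes of at most $2\ell+5$ predicates, and $I\in\X(k)$. It contains $P$ and avoids $\neg Q$.

To see that $I$ is inductive, first take a state with $x<_{\mathrm{lex}}a$. A step either keeps $x<_{\mathrm{lex}}a$ or reaches $x=a$ with $y=z=0$ and $p=1$. Next take a state with $x=a$ and $p=j\le\ell$. A step of type 1 stays in the $j$th cube. A step of type 2 requires $z=a_j$ and enters the next cube. From the last cube no step is enabled. So $I$ is an invariant.

The tags of the steps in the sequence do not depend on $a$. As in (b), the learner therefore probes the hole for at most $S$ of the $(k+1)^\ell-1$ values of $a$.
\end{proof}

\end{document}
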